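\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\BB}{\mathrm{BB}}
\newcommand{\up}{{\uparrow}}
\newcommand{\down}{{\downarrow}}

\title{Busy Beaver Stabilization Times in Financial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks of debts and credit default swaps in the reversible sequential model of Papp and Wattenhofer, where banks announce exact recovery rates one at a time. They constructed systems of $n$ banks in which every ordering of the announcements stabilizes, but needs $2^{\Omega(n)}$ steps.

We show that the worst case among systems that always stabilize exceeds every computable function of $n$. With integer external assets and integer contract weights of at most $W$, it is $\BB(\Theta(n^3\log(W+1)))$, where $\BB(\ell)$ is the largest integer of Kolmogorov complexity at most $\ell$. The lower bound holds already for $W=1$, and in systems where at most one bank can update at any time. The main tool is a simulation of Turing machines with an unbounded tape by finite networks. It also shows that stabilization is undecidable, even on a fixed network where only the rational external assets of one bank vary, and that the smallest and largest number of defaults over all stabilizing orderings are uncomputable. Finally, if recovery rates are rounded down to $b\ge2$ decimal digits, then the worst-case stabilization time drops to $2^{\Theta(nb)}$.
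\end{abstract}

\section{Introduction}

Banks are tied together by loans and derivatives, so the failure of one institution changes the balance sheets of many others. These changes are not discovered all at once. One bank reports that it can pay only part of what it owes, its counterparties recompute their positions, and some of them then have news of their own. If the network contains credit default swaps (CDSs), the news can also be good: a swap pays out, and a defaulted bank becomes solvent again.

Papp and Wattenhofer \cite{PW} formalized this process as the \emph{reversible model}. The process may cycle forever. Their main construction shows that it can be slow even when it is certain to end: there are systems of $n$ banks where every ordering of the announcements is finite and has length $2^{\Omega(n)}$ \cite[Theorem~4]{PW}. They also simulate Turing machines with a finite tape, and they regard an unbounded tape as out of reach for a finite network \cite[Appendix~C]{PW}.

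Several basic questions remain. If a system is certain to stabilize, how long may we have to wait? Can we tell from the contracts whether it stabilizes at all? Can a regulator, or a single bank, work out which ordering is best for it? We answer these questions for the reversible model.

\begin{itemize}
\item \emph{Stabilization time}: Consider systems of $n$ banks, with integer external assets and integer weights of at most $W$, in which every ordering is finite. Their worst-case stabilization time is
\[ \BB\bigl(\Theta(n^3\log(W+1))\bigr), \]
where $\BB$ is the busy beaver function for descriptions measured in bits (Theorem~\ref{th:main}). The systems in the lower bound have only one ordering.

\item \emph{Computational power}: A network of $O(k)$ banks with unit weights simulates a $k$-state Turing machine with an unbounded tape, with constant slowdown. The input is the rational amount of external assets of one bank (Theorem~\ref{th:TM}). Hence stabilization is undecidable on a fixed network.

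\item \emph{Best orderings and strategies}: Three optimization problems are shown to be NP-hard in \cite{PW}: the best ordering, the worst ordering, and the best time for a bank to default. When the optimum is taken over the finite orderings of a system that may also have infinite ones, all three are undecidable (Theorems~\ref{th:best} and~\ref{th:time}).
\end{itemize}

These results rely on recovery rates being exact, as they are in the model of \cite{PW}. We also determine what remains without this assumption.

\begin{itemize}
\item \emph{Limited precision}: If rates are rounded down to $b\ge 2$ decimal digits, the worst case among systems that always stabilize is $2^{\Theta(nb)}$ (Theorem~\ref{th:round}).
\end{itemize}

\section{Related Work}

The clearing problem for debts goes back to Eisenberg and Noe \cite{EN}. With debts alone, the greatest equilibrium can be computed in polynomial time, and so can the least one, by recent work of Besting, Hoefer and Huth \cite{BHH}. Schuldenzucker, Seuken and Battiston added CDSs to the model and proved that approximate clearing is PPAD-complete \cite{SSB1,SSB2}. Later papers give FIXP- and $\exists\mathbb{R}$-completeness results for exact problems \cite{IKV,DHK}, and sharp approximation thresholds \cite{Cer}. The use of CDS payments for arithmetic comes from this line of work. All these results concern equilibria, and not the path that leads to one. A different dynamic model with contingent payments is studied in \cite{BF}.

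The closest work is \cite{PW}, whose exponential bound is, to our knowledge, the strongest previous lower bound for the reversible model. We reuse three ideas from it: storing a bit in two banks that write CDSs on each other, driving a network by a finite automaton built from such bits, and making choices with a branching gadget (which already appears in \cite{SSB2}). Like \cite{PW}, we use banks that have no external assets and only conditional liabilities. Part of the equilibrium literature excludes such banks as degenerate, and we make no claim about that restricted class. Our results also do not apply to the monotone model of \cite{PW}, which stabilizes in $O(n^2)$ steps.

We also borrow from outside finance. Siegelmann and Sontag \cite{SS} simulate Turing machines by synchronous neural networks, storing each stack as one rational number in a Cantor set; we use this encoding. Making a circuit independent of delays by acknowledging every change goes back to Muller and Bartky \cite{MB}, and asynchronous simulations are known for threshold networks and automata networks \cite{Orp,Neh}. In our setting the update rule is prescribed, and a bank cannot even read its own recovery rate. The new ingredient is a way to store and overwrite an exact rational number under these conditions.

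Finally, the busy beaver function is due to Rad\'o \cite{Rado}; we use the version based on Kolmogorov complexity (see \cite{And}). Letting a machine read a program from its own wiring is known as introspective encoding (see \cite{YA}). We adapt this idea to obtain the exponent $3$.

\section{Model Definition}

\subsection{Banks and contracts}

We use the model of \cite{PW}. A \emph{system} has $n$ banks, and bank $v$ has \emph{external assets} $e_v\ge0$. For distinct banks $u,v,w$, there may be a debt of weight $\delta_{u,v}$ from $u$ to $v$, and a CDS of weight $\delta^w_{u,v}$ from $u$ to $v$ on the reference entity $w$. Absent contracts have weight $0$. All these numbers are nonnegative rationals.

Each bank has an announced \emph{recovery rate} $r_v\in[0,1]$. We write $d_v=1-r_v$ for its \emph{loss}. The bank is \emph{in default} if $d_v>0$, and \emph{solvent} otherwise. Liabilities and assets are given by
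\[ l_{u,v}=\delta_{u,v}+\sum_w\delta^w_{u,v}\,d_w,\qquad l_u=\sum_v l_{u,v},\qquad a_v=e_v+\sum_u r_u\,l_{u,v}. \]

\subsection{Sequential defaulting}

The \emph{target} of $v$ is $1$ if $a_v\ge l_v$, and $a_v/l_v$ otherwise. A bank is \emph{updatable} if its rate differs from its target. Initially all rates are $1$. In each step, one updatable bank sets its rate to its target. The target of $v$ does not depend on $r_v$, so an update of $v$ can only change the targets of the creditors of $v$ and of the parties to CDSs on $v$.

An \emph{ordering} is a maximal sequence of steps, and it \emph{stabilizes} if it is finite. A system is \emph{terminating} if all its orderings are finite. It is \emph{forced} if at most one bank is updatable in every reachable state. A forced system has a single ordering, so it behaves in the same way under adversarial, benevolent, random and simultaneous updates.

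\subsection{Measuring the worst case}

For an integer $W\ge1$, a \emph{$W$-system} has integer external assets and weights in $\{0,\dots,W\}$. Let $T(n,W)$ be the largest length of an ordering in a terminating $W$-system with $n$ banks. We say that a system has \emph{unit weights} if all weights are $0$ or $1$.

Fix an optimal decompressor $U$. This is a partial computable map from binary strings to natural numbers, such that $C(t)=\min\{|\pi|:U(\pi)=t\}$ satisfies
\begin{equation}\label{eq:opt}
C(F(\pi))\le|\pi|+O_F(1)
\end{equation}
for every partial computable $F$ and every $\pi$ in its domain. The number $C(t)$ is the Kolmogorov complexity of $t$, and
\[ \BB(\ell)=\max\{t:C(t)\le\ell\}, \]
with $\max\emptyset=0$. Logarithms are in base $2$.

\section{Basic Gadgets}\label{sec:basic}

We first describe the small gadgets from which our systems are built.

\subsection{Sources, sinks and switches}\label{sec:switch}

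A \emph{source} is a bank whose integer external assets cover all its possible liabilities. A \emph{sink} has no outgoing contracts. Neither is ever updatable. We can add a term $c\,d_w$ to the assets of a bank by CDSs from sources, and a term $c\,d_w$ or $c$ to its liabilities by contracts to sinks. We therefore specify most banks by formulas for $a_v$ and $l_v$. With $K$ sources and $K$ sinks, shared by the whole system, any integer coefficient $c\le KW$ can be split into contracts of integer weight at most $W$.

A \emph{switch} is a bank $v$ with a set $P$ of \emph{activators} and a set $I$ of \emph{inhibitors}, where the inhibitors are other switches, and
\[ l_v=\sum_{w\in P}d_w,\qquad a_v=|P|\sum_{w\in I}d_w. \]
By induction on time, every switch has rate $0$ or $1$, since its assets are either $0$ or at least $|P|\ge l_v$. We call a switch \emph{on} if it is in default, and \emph{off} otherwise. Its target is ``on'' exactly when some activator is in default and no inhibitor is on.

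\subsection{Storing a fractional recovery rate}\label{sec:latch}

Switches have only exponentially many joint states, so a longer process has to keep information in fractional rates. As no bank can read its own rate, a value must be kept in a cycle. The difficulty is to disconnect this cycle from its input without any moment in which an update could destroy the value.

Figure~\ref{fig:latch} does this with a hedge. Bank $p$ owes one unit to $x$. Bank $u$ writes two unit CDSs to $x$, one on $p$ and one on $y$. With the contracts from sources and to sinks,
\[ a_x=r_p+r_ud_p+r_ud_y+d_u,\quad l_x=2,\qquad\quad a_y=2d_x,\quad l_y=1. \]
If $u$ pays in full, its CDS on $p$ replaces exactly what $p$ fails to pay. Hence
\begin{equation}\label{eq:latch}
\text{the target of $x$ is }\begin{cases}(1+r_p)/2&\text{if }r_u=0,\\ (1+d_y)/2&\text{if }r_u=1.\end{cases}
\end{equation}
Moreover, if $r_x=(1+\xi)/2$ with $\xi\in[0,1]$, then $y$ is at its target exactly when $d_y=\xi$.

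While $r_u=0$, the gadget thus copies $r_p$ into $d_y$. After that, the two lines of \eqref{eq:latch} agree, so $u$ can return to $r_u=1$ without changing the target of $x$. From then on, $x$ and $y$ keep the value whatever $p$ does.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,bank/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
\node[bank] (p) at (0,1.3) {$p$};
\node[bank] (u) at (0,-1.3) {$u$};
\node[bank] (x) at (3,0) {$x$};
\node[bank] (y) at (7,0) {$y$};
\node[bank] (so) at (5,1.3) {$\infty$};
\node[bank] (si) at (5,-1.3) {};
\draw[->,very thick,blue] (p) -- node[above,black] {$1$} (x);
\draw[->,very thick,brown] (u) to[bend left=15] node[above,black] {$d_p$} (x);
\draw[->,very thick,brown] (u) to[bend right=15] node[below,black] {$d_y$} (x);
\draw[->,very thick,brown] (so) -- node[above left,black] {$d_u$} (x);
\draw[->,very thick,brown] (so) -- node[above right,black] {$2d_x$} (y);
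\draw[->,very thick,blue] (x) -- node[below left,black] {$2$} (si);
\draw[->,very thick,blue] (y) -- node[below right,black] {$1$} (si);
\end{tikzpicture}
\caption{The storage gadget. Arrows point to the creditor and are labeled by the liability; debts are blue and CDSs are brown. The top bank is a source and the bottom bank is a sink.}
\label{fig:latch}
\end{figure}

\section{Results}

This section states the results and explains the constructions. Each proof sketch is completed in the appendices.

\subsection{Stabilization time}

Our main theorem determines the worst case up to a constant factor in the argument of $\BB$.

\begin{theorem}\label{th:main}
There are constants $c>0$ and $n_0$ such that for all $n\ge n_0$ and $W\ge1$,
\[ \BB\bigl(c\,n^3\log(W+1)\bigr)\;\le\;T(n,W)\;\le\;\BB\bigl(n^3\log(W+1)\bigr). \]
The lower bound holds in a forced system, even if we only count the steps in which a solvent bank defaults.
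\end{theorem}

\begin{proof}[Proof of the upper bound]
Let $\lambda=\log(W+1)\ge1$. No bank ever owes more than $n^2W$, so capping external assets at this value does not change the process. There are $n(n-1)^2$ possible contracts, which leaves at most
\[ (W+1)^{n(n-1)^2}(n^2W+1)^n \]
systems. Together with $n$ and $W$, one of them can be described in
\[ (n^3-2n^2+2n)\lambda+2n\log n+O(\lambda+\log n) \]
bits. If the system is terminating, its tree of update sequences is finite by K\H{o}nig's lemma, and exhaustive search in exact arithmetic computes its depth. By \eqref{eq:opt}, this depth has complexity at most $n^3\lambda$ once $n$ exceeds an absolute constant.
\end{proof}

The lower bound rests on the following simulation. Our Turing machines have one two-way infinite tape over $\{0,1\}$, with blank symbol $0$. For an infinite binary sequence $\sigma$, let
\[ \langle\sigma\rangle=\sum_{i\ge1}(2\sigma_i+1)\,5^{-i}\in[\tfrac14,\tfrac34]. \]
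A finite word is padded with zeros, so its code is rational.

\begin{theorem}\label{th:TM}
For every Turing machine $M$ with $k$ states, one can construct a network of $O(k)$ banks with unit weights and a distinguished bank $\iota$, with the following property. For every input word $\tau$, setting $e_\iota=1-\langle\tau\rangle$ gives a forced system that stabilizes if and only if $M$ halts on $\tau$. If $M$ halts after $t$ steps, the system stabilizes after at least $t$ and at most $O(k+t)$ steps.
\end{theorem}

\begin{proof}[Proof sketch]
From switches we build a controller that follows a finite program, with only one updatable bank at a time. It can flip a switch and then wait until a linear inequality in the losses becomes true. This lets it operate the gadget of Section~\ref{sec:latch} as a register. To overwrite a register, it first resets the value to $1$, and then loads a value of at most $\frac{15}{16}$. The end of each phase is then visible from a threshold. Three registers suffice for the two halves of the tape and a temporary value. The full proof is in Appendices~\ref{app:control} and~\ref{app:reg}.
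\end{proof}

Taking for $M$ a machine with an undecidable halting problem gives the following.

\begin{corollary}
There is a fixed network with unit weights for which it is undecidable, given the rational external assets of one bank, whether the system stabilizes. This holds whether we ask about some ordering or about every ordering.
\end{corollary}

\begin{proof}[Proof sketch of the lower bound in Theorem~\ref{th:main}]
We store a program for $U$ in the weights of $m^3$ CDSs, using $m=\Theta(n)$ debtors, $m$ creditors and $m$ reference entities. The controller reads a single weight by making one debtor solvent, sending one reference entity into default, and observing one creditor. It needs only $O(m)$ states to copy all weights to the tape. A fixed machine then decodes and runs the program. The full proof is in Appendix~\ref{app:table}.
\end{proof}

For a computable function $f$, we have $C(f(n)+1)\le\log n+O_f(1)$ by \eqref{eq:opt}. So Theorem~\ref{th:main} replaces the bound $2^{\Omega(n)}$ of \cite{PW} as follows.

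\begin{corollary}
For every computable $f:\mathbb N\to\mathbb N$ and all sufficiently large $n$, there is a $1$-system of $n$ banks whose only ordering is finite and has more than $f(n)$ steps.
\end{corollary}

\subsection{Best and worst outcomes}

An authority that can influence the ordering may want to minimize the number of banks in default at the end, or to know how large this number can be. Both problems are NP-hard \cite[Theorems~7 and~8]{PW}. In general, even a very rough answer cannot be computed.

\begin{theorem}\label{th:best}
There is a constant $n_1$ such that the following holds for every fixed $n>2n_1$. Consider systems of $n$ banks with unit weights and rational external assets that have at least one finite ordering.
\begin{enumerate}
\item[(a)] No algorithm distinguishes whether the minimum number of final defaults over all finite orderings is at most $n_1$ or at least $n-n_1$. The same holds for the maximum.
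\item[(b)] On forced terminating systems, where simulation does distinguish the two cases, no algorithm does so within a computable time bound.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For (a), we offer a choice between stopping and continuing before each step of a simulated machine. After a stop, a chain of $n-n_1$ banks defaults or survives, depending on whether the machine had halted. For (b), the fate of the chain depends on the output of the machine. The full proof is in Appendix~\ref{app:choice}.
\end{proof}

\subsection{Timing a single default}

The best time for one bank to report its default is NP-hard to find \cite[Theorem~10]{PW}. This problem is also undecidable, even when the decisions of that bank determine the whole ordering.

\begin{theorem}\label{th:time}
There is a fixed network with unit weights and two distinguished banks $v$ and $\iota$, with the following properties whenever $e_\iota=1-\langle\tau\rangle$ for a word $\tau$. At most one bank other than $v$ is updatable at any time, and an ordering is finite exactly if $v$ defaults at some point in it. Given $\tau$, it is undecidable whether $v$ can time its default so that it is solvent in the final state.
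\end{theorem}

\begin{proof}[Proof sketch]
In the previous construction, the choice to stop is made by a default of $v$. We let $v$ recover exactly if the machine has already halted. The full proof is in Appendix~\ref{app:choice}.
\end{proof}

\section{Limiting the Precision}

Our registers keep an entire stack in one recovery rate, while actual announcements have few digits. In the \emph{$b$-digit model}, every target is rounded down to a multiple of $10^{-b}$. The worst case is then exponential in the total number of announced digits.

\begin{theorem}\label{th:round}
For all sufficiently large $n$ and all $b\ge2$, the largest length of an ordering in a terminating system of $n$ banks in the $b$-digit model is $2^{\Theta(nb)}$, with absolute constants. The lower bound holds in a forced system with unit weights and rational external assets.
\end{theorem}

\begin{proof}
A terminating system never repeats a vector of rates, since the steps in between could be repeated forever. This gives the upper bound $(10^b+1)^n$.

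For the lower bound, we use the controller and registers of Appendices~\ref{app:control} and~\ref{app:reg}. Rounding down fixes $0$ and $1$, and keeps a target below $1$ if it was below $1$. Hence switches and valves are unaffected, the guard banks default in the same situations, and Lemma~\ref{lem:control} still holds.

Let $\varepsilon=10^{1-b}$, and choose $L=1$ and $e_\iota=1-\varepsilon$, so that $d_\iota=\varepsilon$. We only store multiples of $\varepsilon$. All targets in the registers are then multiples of $\varepsilon/2=5\cdot10^{-b}$, so rounding does not change them, and Lemma~\ref{lem:assign} still holds.

The program sets registers $X_1,\dots,X_k$ to $0$ and enters block $1$. Block $i$ does the following.
\begin{itemize}
\item If $2X_i+d_\iota<1$, it executes $Z:=X_i+d_\iota$ and $X_i:=Z$, and returns to block $1$.
\item If $2X_i+d_\iota>1$, it executes $X_i:=0$ and moves to block $i+1$, or stops if $i=k$.
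\end{itemize}
Each $X_i$ stays in $\{0,\varepsilon,\dots,\frac12\}$, so exactly one case applies, the second one precisely when $X_i=\frac12$. The program counts through all $(5\cdot10^{b-2}+1)^k\ge2^{bk}$ combinations and stops. It needs $O(k)$ banks, independently of $b$, so we can take $k=\Theta(n)$.
\end{proof}

\appendix

\section{Controller construction}\label{app:control}

\subsection{Programs}

Apart from sources and sinks, our systems consist of \emph{controller banks} and \emph{data banks}. Some switches of the controller are called \emph{flags}. Data banks have contracts only with each other and with sources and sinks, and their CDSs refer only to flags and data banks. Their targets therefore depend only on the rates of flags and data banks. The data banks are \emph{quiet} if none of them is updatable.

A \emph{program} is a finite directed graph of \emph{states}. A state may carry one \emph{action}, which is to \emph{raise} a flag (turn it on) or to \emph{lower} a flag (turn it off). Each edge carries a \emph{guard} $\varphi>0$, where $\varphi$ is an affine function of the losses of flags and data banks. We clear denominators, so that $\varphi$ has integer coefficients. We assume that the graph has no loops, parallel edges or cycles of length $2$. This can be arranged by subdividing edges, using states without an action and the guard $1>0$.

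The start state $o$ has no action and no incoming edge. Its only outgoing edge has guard $1>0$, and leads to a state that raises a special flag $f_0$. No state lowers $f_0$.

\subsection{The banks of the controller}

There is a bank $z$ with no assets and a unit debt to a sink. For every state $q$, edge $qs$ and flag $f$, we have the following switches.
\begin{center}
\begin{tabular}{c|l|l}
switch&activators&inhibitors\\\hline
$q_1$&$q_2$, and $h_{tq}$ for all edges $tq$&$s_2$ for all edges $qs$\\
$q_2$&$q_1$&none\\
$q_3$&$q_2$&$h_{tq}$ for all edges $tq$\\
$h_{qs}$&$g_{qs}$&none\\
$f^*$&$f$, and $q_3$ for all $q$ that raise $f$&$q_3$ for all $q$ that lower $f$\\
$f$&$f^*$&none
\end{tabular}
\end{center}
In addition, $o_1$ has the activator $z$ and the inhibitor $f_0$.

It remains to define the \emph{guard bank} $g_{qs}$. Write the guard of $qs$ as $\varphi=\varphi^+-\varphi^-$, where both parts have nonnegative integer coefficients. Let $H$ be the sum of the coefficients of $\varphi^+$, including the constant term. The bank has
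\[ l_{g_{qs}}=\varphi^++H\,d_{q_3},\qquad a_{g_{qs}}=\varphi^-+H. \]
If $q_3$ is off, its liabilities are at most $H$ and are covered. If $q_3$ is on, its liabilities minus its assets equal $\varphi$. So its target is below $1$ exactly when $q_3$ is on and the guard is true.

We say that the controller \emph{rests in $q$} if the following conditions hold.
\begin{itemize}
\item $q_1,q_2,q_3$ are on, the switches of all other states are off, and $r_z=0$.
\item All banks $g_{ts}$ and $h_{ts}$ are solvent.
\item Every $f^*$ agrees with its flag $f$, and $f_0$ is on exactly if $q\ne o$.
\item If $q$ has an action, then the flag concerned has the value that the action prescribes.
\end{itemize}
We write $v\up$ for a step in which $v$ defaults, and $v\down$ for a step in which it becomes solvent.

\begin{lemma}\label{lem:control}
Suppose that the controller rests in $q$.
\begin{enumerate}
\item[(a)] Whatever the rates of the data banks, the updatable controller banks are exactly the banks $g_{qs}$ whose guard is true.
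\item[(b)] Suppose also that the data banks are quiet, and that $qs$ is the only edge leaving $q$ with a true guard. If the action of $s$ would change a flag $f$, suppose that all guards leaving $s$ are currently false. Then the next steps are necessarily
\[ g_{qs}\up,\ h_{qs}\up,\ s_1\up,\ s_2\up,\ q_1\down,\ q_2\down,\ q_3\down,\ g_{qs}\down,\ h_{qs}\down,\ s_3\up, \]
followed by updates of $f^*$ and then $f$ if the action of $s$ changes $f$. Afterwards the controller rests in $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each of $q_1,q_2,q_3$ has an activator on and no inhibitor on. The other state switches and the switches $h_{ts}$ have no activator in default, except for $o_1$ when $q\ne o$, which is inhibited by $f_0$. The target of $f^*$ is the value prescribed by $q$ if $q$ acts on $f$, and the value of $f$ otherwise. So $f^*$ and $f$ are at their targets, as is $z$. The claim now follows from the description of the guard banks.

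(b) No flag changes before the last listed step, so until then the data banks stay quiet and every $\varphi$ keeps its value. By (a), the first step is $g_{qs}\up$. After each step, we check all banks whose target can have changed.
\begin{enumerate}
\item $g_{qs}\up$ affects only $h_{qs}$, which becomes updatable.
\item $h_{qs}\up$ affects $s_3$, which stays off, and $s_1$. Since $sq$ is not an edge, no inhibitor of $s_1$ is on, and $s_1$ becomes updatable.
\item $s_1\up$ affects only $s_2$, which becomes updatable.
\item $s_2\up$ affects $s_1$, which stays on, and $s_3$, which is inhibited by $h_{qs}$. It also inhibits $t_1$ for all edges $ts$. Among these only $q_1$ is on, and it becomes updatable.
\item $q_1\down$ affects only $q_2$, which becomes updatable.
\item $q_2\down$ makes $q_3$ updatable, while $q_1$ stays inhibited by $s_2$. For each edge $tq$, the switch $t_1$ loses an inhibitor. As $t\ne s$, it has no activator in default unless $t=o$. In that case $q\ne o$, so $f_0$ inhibits it.
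\item $q_3\down$ gives target $1$ to the guard banks of all edges leaving $q$. Only $g_{qs}$ is in default, and it becomes updatable. If $q$ acts on a flag, then the target of the corresponding starred switch is now the value of that flag, which it already has.
\item $g_{qs}\down$ affects only $h_{qs}$, which becomes updatable.
\item $h_{qs}\down$ affects $s_1$, which is kept on by $s_2$, and $s_3$, which becomes updatable.
\item $s_3\up$ affects the guard banks of the edges leaving $s$, and $f^*$ if $s$ acts on $f$. If no flag has to change, the controller now rests in $s$. Otherwise these guards are false, and only $f^*$ is updatable. Its update affects only $f$. After $f$ updates, the controller rests in $s$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Tests and commands}

We build programs from three kinds of states. Each is entered while the data banks are quiet.
\begin{itemize}
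\item A \emph{final state} has no action and no outgoing edge.
\item A \emph{test} has outgoing edges but no action. A visit to it is \emph{valid} if exactly one outgoing guard is true.
\item A \emph{command} has an action and one outgoing edge. A visit to it is \emph{valid} if three conditions hold. First, the action changes the flag. Second, the data banks then make a finite, possibly empty, sequence of updates, with only one of them updatable at a time, and become quiet. We call this sequence the \emph{response}. Third, the guard is false from the start of the visit until the last update of the response, and true after it. For an empty response, the update of the flag counts as the last one.
\end{itemize}
A command on $f$ with an empty response always gets the guard $d_f>\frac12$ if it raises $f$, and $d_f<\frac12$ if it lowers $f$. This includes the command that raises $f_0$.

\begin{lemma}\label{lem:run}
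Suppose that the data banks are initially quiet, and that all visits to tests and commands are valid. Then the system is forced and follows the program. It stabilizes exactly if the program reaches a final state. Each traversed edge costs $10$ or $12$ controller steps, including a default, plus the steps of the response.
\end{lemma}

\begin{proof}
Initially only $z$ is updatable. The first steps are necessarily $z\up,o_1\up,o_2\up,o_3\up$, and then the controller rests in $o$. Each transition is described by Lemma~\ref{lem:control}(b). During a response the guard is false, so no controller bank is updatable, by Lemma~\ref{lem:control}(a). When the response ends, the hypotheses of (b) hold again. In a final state no bank is updatable.
\end{proof}

\paragraph{Size.} The controller has $O(1)$ banks per state, edge and flag. Let $N$ be the number of controller and data banks. All guards below have coefficients bounded by an absolute constant, so the coefficients $H$ and $|P|$ in the controller are $O(N)$. The data banks will have coefficients $O(NW)$ towards sources and sinks, where $W=1$ except in Appendix~\ref{app:table}. By Section~\ref{sec:switch}, $O(N)$ sources and sinks suffice to keep all these contracts at weight at most $W$.

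\section{Registers and Turing machines}\label{app:reg}

\subsection{Valves and registers}

To keep the data banks quiet at the start, we make all their liabilities conditional. In place of debts we use CDSs on \emph{power flags}, which are raised once and never lowered. The main power flag is $\omega$.

A \emph{valve} $u$ has its own flag $f_u$. It owes $d_\omega$ to a sink and writes some CDSs to data banks. Its assets are $\Lambda\,d_{f_u}$, where the integer $\Lambda$ bounds its liabilities throughout the run; in this appendix, $\Lambda=3$ suffices. Once $\omega$ is on, the target of $u$ is $1$ if $f_u$ is on and $0$ otherwise. In particular, changes in the reference entities of its other CDSs never make it updatable. The valve is \emph{open} if $r_u=1$ and \emph{closed} if $r_u=0$.

The \emph{input bank} $\iota$ has its own power flag $\omega_\iota$, liabilities $L\,d_{\omega_\iota}$ for a positive integer $L$, and external assets $e_\iota<L$.

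A \emph{register} $X$ consists of banks $p,x,y$, a \emph{holding valve} $u$, a \emph{reset flag} $\rho$, a power flag $\omega_X$, and some \emph{input valves}. Each input valve $u'$ writes a unit CDS to $p$ on a bank $w(u')$. The holding valve writes unit CDSs to $x$ on $p$ and on $y$, and $p$ writes a unit CDS to $x$ on $\omega$. Contracts with sources and sinks complete the balance sheets to
\begin{align*}
a_p&=10\,d_\rho+\textstyle\sum_{u'}r_{u'}\,d_{w(u')},& l_p&=10\,d_\omega,\\
a_x&=r_p\,d_\omega+r_ud_p+r_ud_y+d_u,& l_x&=2\,d_\omega,\\
a_y&=2\,d_x,& l_y&=d_{\omega_X}.
\end{align*}
When the power flags are on, \eqref{eq:latch} applies. While $\rho$ is on, the target of $p$ is $1$ regardless of the input valves.

The \emph{value} of the register is $d_y$, and we also denote it by $X$. The register is \emph{idle} if $\rho$ is on, $r_p=1$, the holding valve is open, the input valves are closed, all its banks are at their targets, and $X\in[0,\frac{15}{16}]\cup\{1\}$. An idle register has $d_x=(1-X)/2$.

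\subsection{Initialization}\label{app:init}

At the start no data bank has liabilities, so the data banks are quiet. After raising $f_0$, every program executes the following commands, one flag at a time.
\begin{enumerate}
\item Raise all valve flags and reset flags. This only adds assets, so the responses are empty. All valves and all banks $p$ are now fully funded.
\item For each register, raise $\omega_X$. The response is an update of $y$ to $d_y=1$. Nothing else moves, because $x$ has no liabilities yet. The guard is $d_y>\frac12$.
\item Raise $\omega_\iota$. The response is an update of $\iota$ to $d_\iota=1-e_\iota/L$, which never changes again. The guard is $d_\iota>0$.
\item Raise $\omega$. In each register $a_x=2=l_x$, so the response is empty.
\item Lower the flag of each input valve $u'$. The response is that $u'$ closes, and the guard is $d_{u'}>\frac12$.
\end{enumerate}
All these commands are valid, and they leave every register idle with value $1$.

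\subsection{Assignments}

An \emph{assignment} is an instruction $X:=F$, where $F$ is a nonnegative integer combination of
\[ \frac1{10},\qquad\frac{d_\iota}{10},\qquad\frac{Y}{10},\qquad\frac{1-Y}{20}, \]
with $Y$ ranging over the registers other than $X$. Thus $F=\frac1{10}\sum_{i=1}^{j}d_{w_i}$, where each $w_i$ is $\omega$, $\iota$, or the bank $y$ or $x$ of another register, with repetitions allowed. For each assignment in the program, we give $X$ its own $j$ input valves, with reference entities $w_1,\dots,w_j$. In all our assignments, $j$ is bounded by an absolute constant.

\begin{lemma}\label{lem:assign}
There is a fixed sequence of $2j+4$ commands with the following property. If it starts with all registers idle and $0\le F\le\frac{15}{16}$, then all its commands are valid and have responses of length at most $3$. It ends with all registers idle, $X=F$, and the other values unchanged.
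\end{lemma}

\begin{proof}
The commands are listed below. Lines 1 and 6 are executed once for each input valve $u'$ of the assignment.
\begin{center}
\begin{tabular}{c|l|l|l}
&action&response&guard\\\hline
1&raise $f_{u'}$&$u'$ opens&$d_{u'}<1/2$\\
2&lower $f_u$&$u$ closes; if $X\ne1$, then $r_x:=1$; $d_y:=1$&$d_u+d_y>63/32$\\
3&lower $\rho$&$r_p:=F$; $r_x:=(1+F)/2$; $d_y:=F$&$d_y<31/32$\\
4&raise $f_u$&$u$ opens&$d_u<1/2$\\
5&raise $\rho$&$r_p:=1$&$d_p<1/32$\\
6&lower $f_{u'}$&$u'$ closes&$d_{u'}>1/2$
\end{tabular}
\end{center}
Outside $X$, the banks $x$ and $y$ only enter the balance sheets of guard banks, of valves, and of banks $p$ whose reset flag is on. So no data bank outside $X$ becomes updatable, and $F$ stays constant. We now check each line inside $X$.

In lines 1 and 6 the flag $\rho$ is on, so $p$ does not react to the valve.

In line 2, closing $u$ gives $x$ the target $(1+r_p)/2=1$. If $X=1$, then $x$ is already there, and $d_u+d_y$ has jumped from $1$ to $2$. Otherwise $x$ updates and then $y$ does. The sum $d_u+d_y$ is at most $\frac{31}{16}$ before the update of $y$, and $2$ after it. Since $u$ is closed, the update of $y$ does not affect $x$.

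In line 3 we have $a_p=10F$ and $l_p=10$. Since $F<1$, the banks $p$, $x$ and $y$ become updatable one after another, with the listed targets. Again $y$ does not affect $x$. The loss $d_y$ is $1$ before the last update and at most $\frac{15}{16}$ after it.

In line 4 we have $r_p=d_y$, so by \eqref{eq:latch} opening $u$ leaves the target of $x$ unchanged.

In line 5 the valve $u$ is open, so by \eqref{eq:latch} the update of $p$ does not affect $x$. The loss $d_p$ drops from $1-F\ge\frac1{16}$ to $0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:TM}}

A register $X$ represents the stack $\sigma$ if $X=\langle\sigma\rangle$. If the top symbol $\sigma_1$ is $0$, then $X\le\frac7{20}$, and otherwise $X\ge\frac{13}{20}$. So the guards $X<\frac12$ and $X>\frac12$ form a valid test for the top symbol.

Let $Z$ be a temporary register. Let $\beta=1$ for the symbol $0$, and $\beta=3$ for the symbol $1$. We push this symbol, or pop it when it is on top, by
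\begin{align*}
\text{push:}\quad&Z:=\frac{X+\beta}{5},&&X:=Z;\\
\text{pop:}\quad&Z:=\frac{5}{5-\beta}\,(1-X),&&X:=(5-\beta)(1-Z).
\end{align*}
All four right-hand sides have the form required of an assignment. A push produces the code of the longer stack, which lies in $[\frac14,\frac34]$. For a pop, write $X=(\beta+X')/5$, where $X'\in[\frac14,\frac34]$ is the code of the remaining stack. Then
\[ Z=1-\frac{X'}{5-\beta}\in\left[\tfrac58,\tfrac{15}{16}\right], \]
and the new value of $X$ is $X'$. Hence Lemma~\ref{lem:assign} applies to each assignment.

We keep the cells left of the head in a stack $X_1$, and the scanned cell and the cells to its right in a stack $X_2$. Take $L=1$, so that $d_\iota=\langle\tau\rangle$. After the initialization, the program executes $Z:=\frac12$ and $X_1:=Z/2$, which gives the all-zero stack, and then $X_2:=d_\iota$.

Each non-halting state of $M$ becomes a block of constant size. The block tests and pops the top of $X_2$. For a move to the right, it pushes the written symbol onto $X_1$. For a move to the left, it pushes the written symbol onto $X_2$, and then transfers the top symbol of $X_1$ to $X_2$. It then passes to the block of the next state of $M$. Halting states become final states.

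The program has $O(k)$ states, edges, flags and valves. All contracts between data banks have weight $1$, so we obtain $O(k)$ banks and unit weights. The initialization takes $O(k)$ steps, and each step of $M$ takes $\Theta(1)$ steps. Lemma~\ref{lem:run} completes the proof.\qed

\section{Reading a program from the contracts}\label{app:table}

We now prove the lower bound of Theorem~\ref{th:main}. Let $m\ge2$, and let $D_{ijk}\in\{0,\dots,W\}$ be any table indexed by $i,j,k\in\{1,\dots,m\}$. We first build a $W$-system with $O(m)$ banks that writes this table onto a stack.

\subsection{Accessing one entry}

We add valves $u_1,\dots,u_m$, flags $w_1,\dots,w_m$, and data banks $v_1,\dots,v_m$ with reset flags $\rho_1,\dots,\rho_m$. The valve $u_i$ writes a CDS of weight $D_{ijk}$ to $v_j$ on $w_k$, and
\[ a_{v_j}=2W\,d_{\rho_j}+\sum_{i,k}D_{ijk}\,r_{u_i}\,d_{w_k},\qquad l_{v_j}=2W\,d_\omega. \]
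At most one flag $w_k$ will be on at any time, so $\Lambda=1+mW$ suffices for these valves. While $\rho_j$ is on, the target of $v_j$ is $1$. No data bank depends on $v_j$.

In the initialization, we raise the flags $f_{u_i}$ and $\rho_j$ in item 1 and close the valves $u_i$ in item 5. The flags $w_k$ stay off. All commands remain valid. We take $L=2W$ and $e_\iota=2W-1$, so that $d_\iota=\varepsilon:=1/(2W)$.

We \emph{select} the three indices by the following commands, in this order.
\begin{enumerate}
\item Select $i$: raise $f_{u_i}$. The response is that $u_i$ opens. The guard is $d_{u_i}<\frac12$.
\item Select $k$: raise $w_k$. The response is empty. The guard is $d_{w_k}>\frac12$.
\item Select $j$: lower $\rho_j$. The response is $r_{v_j}:=D_{ijk}\,\varepsilon\le\frac12$. The guard is $d_{v_j}>\frac14$.
\end{enumerate}
We \emph{deselect} them in the reverse order, using the opposite actions and the reversed inequalities. All six commands are valid.

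While $i,k,j$ are selected, $v_j$ is the only one of $v_1,\dots,v_m$ in default. So the affine function $S=1-\sum_{j'}d_{v_{j'}}$ has the value $D_{ijk}\,\varepsilon$. With one more register $A$, we run the following routine.
\begin{quote}
Push $0$ and then $1$ onto $X_2$, and set $A:=0$.\\
While $2(S-A)>d_\iota$: set $Z:=A+d_\iota$ and $A:=Z$, and push $1$ onto $X_2$.
\end{quote}
The loop is left through the guard $2(S-A)<d_\iota$. This test is valid because $S-A$ is an integer multiple of $\varepsilon$, and Lemma~\ref{lem:assign} applies because $A$ never exceeds $S\le\frac12$. The routine puts the word $1^{D_{ijk}+1}0$ on top of the stack. It has constant size and does not depend on $i,j,k$.

\subsection{Visiting all entries}

Suppose that a subprogram $Q$ preserves the selection of an index. We can run it for all $m$ values of this index with one copy of $Q$ and $O(m)$ further states and edges. For each value, there is a selecting command that leads to the entry of $Q$. The exit of $Q$ leads to a test with $m$ edges, which carry the guards of the $m$ selecting commands. Exactly one of these guards is true, namely that of the current value. Its edge leads to the command that deselects this value. From there we move to the selecting command of the next value, or to the exit after the last value.

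We apply this three times, with $j$ as the innermost and $i$ as the outermost index. The resulting program has size $O(m)$ and runs the routine once for every triple. We start it with all-zero stacks $X_1$ and $X_2$. It ends with
\[ X_2=\bigl\langle\,1^{E_0+1}0\;1^{E_1+1}0\cdots1^{E_{m^3-1}+1}0\,\bigr\rangle, \]
where $E_0,\dots,E_{m^3-1}$ are the entries of the table in the reverse order of reading. The end of this list can be recognized by two consecutive zeros.

\subsection{Overall construction}

Fix a Turing machine $M_0$ that does the following on such a list. It computes
\[ J=\sum_{t\ge1}E_t\,(E_0+1)^{t-1}, \]
writes the binary expansion of $J$ as $1\pi$, and computes $U(\pi)$. It then makes at least $U(\pi)$ further steps and halts. After reading the table, our program simulates $M_0$ as in Appendix~\ref{app:reg}. The result is a forced $W$-system with at most $\kappa m$ banks, for a constant $\kappa$ that does not depend on $m$, $W$ or the table.

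Let $\lambda=\log(W+1)$, and let $m$ be large enough that some number has complexity at most $m^3/2$. Choose $\pi$ with $|\pi|\le m^3\lambda/2$ and $U(\pi)=\BB(m^3\lambda/2)$. Since $m\ge2$ and $\lambda\ge1$, we have $|\pi|+1\le(m^3-1)\lambda$. So the number $J$ with binary expansion $1\pi$ is less than $(W+1)^{m^3-1}$. Let $E_0=W$, and let the other entries be the digits of $J$ in base $W+1$.

With this table, $M_0$ halts after at least $\BB(m^3\lambda/2)$ steps. By Lemma~\ref{lem:run}, the system stabilizes, and its ordering contains at least this many steps in which a solvent bank defaults. Given a large $n$, take $m=\lfloor n/\kappa\rfloor\ge n/(2\kappa)$ and pad the system with isolated banks. This proves the lower bound with $c=1/(16\kappa^3)$.\qed

\section{Systems with a choice}\label{app:choice}

We use the branching gadget of \cite{SSB2,PW}, controlled by a flag $f$. It consists of two data banks $v$ and $v'$. Both are switches with the single activator $f$, and each inhibits the other.

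Raising $f$ makes both banks updatable. As soon as one of them defaults, the data banks are quiet again. We give this command the guard $d_v+d_{v'}>\frac12$. By Lemma~\ref{lem:control}(a), the controller waits for the choice, and in either case it then continues as after a valid command. A test comparing $d_v$ with $\frac12$ reveals which bank moved. When $f$ is lowered, the defaulted bank recovers and the other one stays solvent. So lowering $f$ is a valid command with guard $d_v+d_{v'}<\frac12$.

Fix a machine $M$ with an undecidable halting problem, and take its program from Appendix~\ref{app:reg}. At the start of the block of each state of $M$, including the halting states, we raise $f$ and branch as follows.
\begin{itemize}
\item If $v'$ defaulted, lower $f$ and simulate the next step of $M$. In a halting state, lower $f$ and repeat the block.
\item If $v$ defaulted and $M$ is in a halting state, lower $f$ and go to a final state \textsc{yes}.
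\item If $v$ defaulted and $M$ is not in a halting state, go to a final state \textsc{no}.
\end{itemize}
The only choices in this system are those between $v$ and $v'$. An ordering is finite exactly if $v$ is chosen at some point, so finite orderings exist. The state \textsc{yes} is reachable exactly if $M$ halts on $\tau$.

\begin{proof}[Proof of Theorem~\ref{th:time}]
Bank $v$ is solvent in \textsc{yes} and in default in \textsc{no}. Hence it can end up solvent exactly if $M$ halts on $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:best}]
Add a flag $f'$ and a chain of switches without inhibitors. The first is activated by $f'$, and each later one by its predecessor. Each needs only one unit CDS to a sink, so the number of banks outside the chain is a constant. Let $n_1$ bound this constant in all constructions below. We pad with isolated banks so that exactly $n_1$ banks lie outside the chain and $n-n_1$ in it.

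We will give one state without outgoing edges the action of raising $f'$. By Lemma~\ref{lem:control}, if this state is reached, the whole chain defaults, one bank after another, and the system stabilizes with at least $n-n_1$ defaults. In every other finite ordering the chain stays solvent, so there are at most $n_1$ defaults.

(a) If \textsc{no} raises $f'$, then the minimum is at most $n_1$ when $M$ halts on $\tau$, and at least $n-n_1$ otherwise. If instead \textsc{yes} raises $f'$, then the maximum is at least $n-n_1$ when $M$ halts on $\tau$, and at most $n_1$ otherwise.

(b) It is a classical fact that there are two disjoint computably enumerable sets that no decidable set separates. Fix a machine that accepts the first set, rejects the second, and otherwise runs forever. Simulate it without the branching gadget, and let the accepting state raise $f'$. Inputs from either set give forced terminating systems, with at least $n-n_1$ and at most $n_1$ final defaults, respectively. Suppose that an algorithm distinguished these cases within a computable time bound. Running it on the system of an arbitrary input, and cutting it off at this bound, would decide a separating set. This is a contradiction.
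\end{proof}

\end{document}
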